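\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diam}{\operatorname{diam}}

\title{The optimal balance of action and state entropy for exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Action entropy, state entropy and their mixtures are standard objectives for exploration. Grytskyy, Ram\'irez-Ruiz and Moreno-Bote conjectured that the balance between the two entropies is critical. Here we prove a sharp form of this conjecture for exploration time. For deterministic environments with $n$ states and $A\le n$ actions, in which any action can be undone in $k$ steps, we determine the worst-case cover time of the optimal policy for every ratio of the two weights, up to logarithmic factors. For $k\ge3$ the best ratio of state to action weight is $2/(k-1)$, and it gives $n^2A^{k-1}$. The customary equal weights give $(nA)^{(k+1)/2}$, pure action entropy can take exponential time, and pure state entropy can fail to cover at all. On undirected graphs the best ratio is $1+\sqrt2$. With stochastic transitions and bounded $k$ and $A$, a small positive ratio still gives cover time $O(n^2)$, an order that no stationary policy can improve in the worst case.
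\end{abstract}

\section{Introduction}

An agent that receives little or no reward needs some other reason to move, and entropy is the most common one. Agents have been asked to maximize the entropy of their actions \cite{neu,sac,mop}, of their states \cite{hazan}, or of their state-action pairs \cite{reps,tiapkin,eve}. Grytskyy, Ram\'irez-Ruiz and Moreno-Bote \cite{source} placed these objectives in a single family, with weight $\alpha$ on action entropy and weight $\beta$ on state entropy, and solved it by duality. They ended with the conjecture that the balance between the weights is critical for exploration and learning.

Much is now known about computing and learning entropy-maximizing policies \cite{hazan,tiapkin,eve}. Much less is known about how fast these policies explore. Entropy depends only on long-run frequencies, and a policy with excellent frequencies can take arbitrarily long to move between two regions. This difficulty has led several authors to add explicit mixing constraints to the objective \cite{tarbouriech,mutti}.

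The available bounds on exploration time concern particular walks. On undirected graphs, $\beta=0$ gives the maximal entropy random walk, which localizes \cite{burda}, and $\alpha=\beta$ gives the simple random walk, whose worst case is of order $n^3$ \cite{akllr,bw}. Walks designed from the vertex degrees achieve order $n^2$ \cite{iky,df}. In Markov decision processes, uniformly random actions explore well under an exact symmetry between forward and backward moves, but can take exponential time without it \cite{liu}. We know of no earlier bound for a general mixture of the two entropies.

In this paper we find the worst-case exploration time as a function of $\beta/\alpha$. Instead of symmetry, we assume only that a move can be undone in $k$ steps. We first treat deterministic environments, where an upper bound and a matching construction give all the exponents and the optimal ratio. We next treat undirected graphs, where state entropy turns out to act exactly as a discount factor. We then extend the quadratic bound to stochastic transitions, and conclude with the two pure entropies, both of which fail.

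\section{Results}

\subsection{Entropy mixtures and exploration times}

Consider a finite Markov decision process (MDP) with at most $n$ states and transition probabilities $p(s'|s,a)$. We assume that it is communicating: the least expected time $D(s,t)$ in which some policy reaches $t$ from $s$ is always finite. Two distinct states are \emph{neighbors} if one can lead to the other in one step. For an integer $k\ge1$, the MDP is \emph{$k$-recoverable} if $D(s,t)\le k$ for all neighbors $s,t$.

With deterministic transitions, this says that each action can be undone in at most $k$ steps. For example, an agent in any maze that can step forward or turn by a right angle has $k=5$. Different actions may have the same effect.

For $\alpha,\beta>0$ the agent maximizes
\begin{equation}
R_p=\sum_{s,a}p(s,a)\big(r(s,a)-\alpha\log\pi(a|s)-\beta\log p(s)\big)
\end{equation}
over stationary state-action distributions $p(s,a)=p(s)\pi(a|s)$. We shift the rewards to be non-negative, and let $A\ge2$ satisfy
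\begin{equation}\label{eq:A}
\sum_a e^{r(s,a)/\alpha}\le A\quad\text{for all }s.
\end{equation}
Each state then has at most $A$ actions, and for pure exploration ($r=0$) this is all that (\ref{eq:A}) says. We write
\[
\theta=\beta/\alpha,\qquad B=A^{1/\theta}.
\]

We use the solution in \cite[Theorem 2.2]{source} in the following form. The maximizer $p^*$ is unique. Put $Z=e^{R_{\max}/\beta}$, and define the \emph{weights} $w(s)=Zp^*(s)$ and the \emph{flows} $c(s,a)=Zp^*(s,a)$. There is a function $v$, the Lagrange multiplier divided by $\alpha$, such that the optimal policy $\pi$ satisfies
\begin{equation}\label{eq:opt}
\pi(a|s)\,w(s)^\theta=c(s,a)\,w(s)^{\theta-1}
=\exp\Big(\frac{r(s,a)}{\alpha}+\sum_{s'}p(s'|s,a)v(s')-v(s)\Big).
\end{equation}
Here $v$ is finite, because the constraints are affine and the uniform policy gives a strictly positive feasible point. All flows are therefore positive.

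Conversely, a positive stationary flow $c$ that satisfies (\ref{eq:opt}) with $w(s)=\sum_ac(s,a)$ is the optimal flow. Its normalization is a critical point of a concave problem, and averaging the logarithm of (\ref{eq:opt}) shows that its total mass is $Z$. Finally, Jensen's inequality gives $R_p\le\alpha\log A+\beta\log n$, so
\begin{equation}\label{eq:Z}
Z=\sum_sw(s)\le nB.
\end{equation}

Let $\tau_t$ be the first time at which the chain driven by $\pi$ is at $t$. The hitting and cover times are $\thit=\max_{s,t}\E_s\tau_t$ and $\tcov=\max_s\E_s\max_t\tau_t$. By Matthews' bound \cite{af},
\[
\thit\le\tcov\le(1+\log n)\,\thit ,
\]
so they have the same exponents. The \emph{commute time} of $s$ and $t$ is $\E_s\tau_t+\E_t\tau_s$. The letter $C$ denotes positive constants that depend only on $k$ and $\theta$ and may change from line to line.

\subsection{The ratio of the weights determines the exploration time}

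Define
\begin{equation}\label{eq:rho}
\rho=\max\Big\{1,\ \frac{(k+1)\theta}{1+\theta},\ \frac{(k+1)\theta}{2}\Big\},
\qquad
\Psi(\theta)=n^{\max\{2,\rho\}}A^{\rho/\theta}.
\end{equation}

\begin{theorem}\label{th:main}
Let $k\ge1$ and $0<\theta<\infty$.

(i) In every deterministic $k$-recoverable MDP with at most $n$ states and rewards $r\ge0$ satisfying (\ref{eq:A}), the optimal policy has
\[
\thit\le12k\,(6+12/\theta)^{\rho-1}\,\Psi(\theta).
\]

(ii) For all integers $3\le A\le n$ there is such an MDP, with $r=0$, in which
\[
\thit\ge\frac{\Psi(\theta)}{C(\log n)^{C}}.
\]
\end{theorem}

Before proving the theorem we read off the best mixture. For $k\ge3$ let
\begin{equation}
\theta^*=\frac{2}{k-1}.
\end{equation}
At this ratio $\rho=2$, and part (i) becomes
\begin{equation}
\thit\le72\,k^2\,n^2A^{k-1}.
\end{equation}
If $\theta<\theta^*$, the exponent of $A$ in $\Psi$ is at least $(k+1)/(1+\theta)>k-1$. If $\theta>\theta^*$, then $\rho>2$ and $\rho+\rho/\theta\ge k+1$, so $\Psi(\theta)\ge\Psi(\theta^*)(n/A)^{\rho-2}$. Thus $\theta^*$ minimizes $\Psi$ for all $A\le n$ at once. When $A$ is of order $n^x$ with $0<x<1$, any other fixed ratio loses a power of $n$.

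Equal weights, which correspond to the joint state-action entropy, give $\Psi(1)=(nA)^{(k+1)/2}$. With $k=9$ and a bounded number of actions, for instance, they give $n^5$, whereas $\beta=\alpha/4$ gives $n^2$.

For $k=1$ the minimum of $\Psi$ is $n^2A$, attained on $1\le\theta\le2$. For $k=2$ it is $n^2A^{3/2}$, attained on $1\le\theta\le4/3$.

\subsection{Bottlenecks}

Here we prove part (i). Transitions are deterministic, so we view actions as directed edges. The idea is that a narrow bottleneck requires a heavy state nearby, and a heavy state requires many states to feed it. There is then room for only a few narrow bottlenecks.

Give each edge the length $1/c(s,a)$, ignore directions, and let $\diam$ be the diameter of the resulting path metric. Then
\begin{equation}\label{eq:diam}
\thit\le2Z\diam .
\end{equation}
This is a form of the standard comparison of a chain with its symmetrization \cite{gl}, and it has a short proof. Fix $t$, let $h(s)=\E_s\tau_t$, and let $P$ be the transition matrix of $\pi$. We have $h(t)=0$, and $h-Ph=1$ elsewhere. By stationarity,
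\[
\sum_{s,s'}w(s)P(s,s')\big(h(s)-h(s')\big)^2=2\sum_sw(s)h(s)(h-Ph)(s)\le2Z\max h .
\]
The Cauchy--Schwarz inequality along a shortest path from a maximizer of $h$ to $t$ gives $(\max h)^2\le\diam\cdot\,2Z\max h$, which is (\ref{eq:diam}).

Multiplying (\ref{eq:opt}) around a directed cycle cancels $v$. If $c_i$ is the flow on the $i$th edge and $w_i$ is the weight of its tail, we obtain
\begin{equation}\label{eq:cycle}
\prod_ic_iw_i^{\theta-1}\ge1,\qquad\text{with equality if }r=0.
\end{equation}

\begin{lemma}\label{lem:cycle}
Consider a directed cycle of length $2\le L\le k+1$. If $W$ is its largest weight and $\epsilon$ is its second smallest flow, then $\epsilon\ge W^{1-\rho}$.
\end{lemma}

Suppose first that $\theta\ge1$. Since $c_i\le w_i\le W$, Eq.~(\ref{eq:cycle}) gives $W\ge1$ and $1\le\epsilon^2W^{L\theta-2}$, and the claim follows.

For $\theta<1$, let $M$ be the largest flow on the cycle. Stationarity gives $w_i\ge\max\{c_{i-1},c_i\}$. Following the cycle from its largest flow to its smallest, we find
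\[
\prod_i\frac{w_i}{c_i}\ge\prod_i\max\Big\{1,\frac{c_{i-1}}{c_i}\Big\}\ge\frac M\epsilon .
\]
Eq.~(\ref{eq:cycle}) then yields
\[
1\le\Big(\prod_ic_i\Big)^{\theta}\Big(\frac\epsilon M\Big)^{1-\theta}\le M^{L\theta}\Big(\frac\epsilon M\Big)^{1+\theta}.
\]
Hence $M\ge1$ and $\epsilon\ge M^{1-\rho}\ge W^{1-\rho}$, which proves the lemma.

The next lemma is a local version of (\ref{eq:Z}). Let $\Phi(U)$ be the total flow on the edges that leave a set of states $U$, and put $C_\theta=3+6/\theta$.

\begin{lemma}\label{lem:local}
For every set $U$ and every $u\in U$, we have $w(u)\le C_\theta\big(|U|B+\Phi(U)\big)$.
\end{lemma}

We may assume that $w(u)\ge eB$, since $C_\theta>e$. Define $x(s)=e^{v(u)-v(s)}$ and $\phi=1/(1+x)$. By (\ref{eq:A}) and (\ref{eq:opt}), $Px(s)\le x(s)(B/w(s))^\theta$. The function $1/(1+x)$ is convex and decreasing, so
\[
P\phi(s)\ge\frac1{1+x(s)(B/w(s))^\theta}.
\]
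Consider the quantity $w(s)(P\phi-\phi)(s)$. It is non-negative if $w(s)\ge B$. Otherwise it is at least $-B$, because $0<\phi<1$. At $s=u$ it is at least $\frac12w(u)\tanh(\theta/2)$.

When we sum this quantity over $U$, the edges inside $U$ cancel by stationarity. An entering edge contributes negatively, and a leaving edge contributes at most its flow. Therefore
\[
\tfrac12w(u)\tanh(\theta/2)-|U|B\le\Phi(U),
\]
and the lemma follows from $\coth(\theta/2)\le1+2/\theta$.

We can now bound the diameter. Let $f(s)$ be the distance to $s$ from a fixed state. An edge along which $f$ changes by $\Delta$ has flow at most $1/\Delta$. Take a directed cycle of length at most $k+1$ on which $f$ has minimum $z$ and maximum $z+\Delta$, with $\Delta>0$. Associate with it the interval $I=[z-\Delta,z+2\Delta]$, and let $m$ be the number of states with $f(s)\in I$. We claim that
\begin{equation}\label{eq:interval}
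\Delta\le k\,(2C_\theta B)^{\rho-1}\,m^{\max\{1,\rho-1\}}.
\end{equation}
This is clear if $\Delta\le mA/B=mB^{\theta-1}$, because $\rho\ge\theta$. Assume then that $\Delta>mA/B$.

Each outer third of $I$ contains an open interval of length at least $\Delta/m$ in which $f$ takes no value. Let $U$ be the set of states whose values lie between these two gaps. It contains the cycle and has at most $m$ states. At most $mA$ edges leave it, each with flow at most $m/\Delta$. Thus $\Phi(U)\le m^2A/\Delta\le mB$, and Lemma~\ref{lem:local} bounds all weights on the cycle by $2C_\theta mB$.

On the other hand, $f$ rises by at least $\Delta/k$ on one edge of the cycle and falls by at least $\Delta/k$ on another. Both have flow at most $k/\Delta$. Lemma~\ref{lem:cycle} gives $k/\Delta\ge(2C_\theta mB)^{1-\rho}$, which proves (\ref{eq:interval}).

Every edge lies on a cycle of length at most $k+1$ and the graph is connected, so the intervals $I$ cover $[0,\max f]$. In a minimal subcover, no point belongs to three intervals. The numbers $m$ of this subcover are each at most $n$ and add up to at most $2n$. Summing (\ref{eq:interval}), we get
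\[
\max f\le\sum3\Delta\le6k\,(2C_\theta B)^{\rho-1}\,n^{\max\{1,\rho-1\}}.
\]
Together with (\ref{eq:Z}) and (\ref{eq:diam}), this proves part (i).

\subsection{Worst-case example}\label{sec:example}

We turn to part (ii). If $\rho=1$, then $\Psi=n^2A^{1/\theta}$, and the graphs of Theorem~\ref{th:graph} below give the result. Assume therefore that $\rho>1$. We construct pumps that force a large flow through a few states, and join them by short cycles on which (\ref{eq:cycle}) forces a small flow.

\paragraph{Pumps.} A \emph{link} $s\to s'$ of multiplicity $\mu$ consists of $\mu$ actions from $s$ to $s'$ and one action from $s'$ to $s$. Its \emph{current} is its total forward flow minus its backward flow. Set
\begin{equation}\label{eq:T}
T=\Big\lceil\frac{(2+2\theta)(2k+3+2\log_2n)\log n}{\log(4/3)}\Big\rceil\le C\log^2n .
\end{equation}
A pump of width $N=2^d\le n$ has three parts:
\begin{itemize}
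\item a \emph{channel} of links $g_0\to g_1\to\dots\to g_{2k+1}$;
\item two complete binary trees of depth $d$, one rooted at $g_{2k+1}$ with links pointing away from the root, and one rooted at $g_0$ with links pointing toward the root;
\item $N$ disjoint \emph{belts}, the $i$th of which is a path of $T+2$ links from the $i$th leaf of the first tree to the $i$th leaf of the second.
\end{itemize}
Belt links have multiplicity $A-1$, and all others have multiplicity one. A pump has fewer than $3NT$ states.

Its left and right \emph{ports} are the segments $(g_1,\dots,g_k)$ and $(g_{k+1},\dots,g_{2k})$. To \emph{attach} a port to a state $b$, we add an action from the last state of the port to $b$, and an action from $b$ to the first state of the port. These lie on a cycle of length $k+1$.

Take $M\ge2$ pumps, where $3MNT\le n$. For $1\le i<M$, attach the right port of pump $i$ to a state $b_i$, chosen as follows. If $\theta\ge1$, then $b_i$ is the state $g_1$ of pump $i+1$. If $\theta<1$, then $b_i$ is a new state, to which we also attach the left port of pump $i+1$. The resulting MDP is $k$-recoverable, with at most $n$ states and at most $A$ actions per state. We set $r=0$.

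\paragraph{Flows.} Appendix~\ref{app:belt} shows that every belt carries a current of at least $\delta B$, where $\delta>0$ depends only on $\theta$. Put $J=\delta NB$.

The two actions of an attachment are the only ones across a cut, so they carry the same flow. By conservation, each channel link carries the total current of the belts of its pump. A link inside an attached port carries the flow of the attachment in addition. In particular, all channel states have weight at least $J$, and $Z\ge MJ$.

Let $\epsilon$ be the largest flow of any attachment. We apply (\ref{eq:cycle}), with equality, to the cycle of that attachment. If $\theta\ge1$, we obtain
\[
1\ge J^{k-1}\epsilon^2J^{(k+1)(\theta-1)}=\epsilon^2J^{2\rho-2}.
\]
If $\theta<1$, the state $b_i$ on the cycle has weight at most $2\epsilon$. Lemma~\ref{lem:local}, applied to the pump, bounds the weights in the port by $CT(J+\epsilon)$. Hence
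\[
1\ge(J+\epsilon)^{k-1}\epsilon^2\big(CT(J+\epsilon)\big)^{k(\theta-1)}(2\epsilon)^{\theta-1},
\]
which implies $\epsilon^{1+\theta}(J+\epsilon)^{k\theta-1}\le CT^k$. Here $k\theta-1=(1+\theta)(\rho-1)>0$. In both cases we conclude that
\[
\epsilon\le CT^kJ^{1-\rho}.
\]

\paragraph{Hitting time.} Let $b_0$ be the state $g_1$ of the first pump. Every round trip between $b_{i-1}$ and $b_i$ uses the action from pump $i$ to $b_i$, whose long-run frequency is at most $\epsilon/Z$. By the renewal theorem, their commute time is at least $Z/\epsilon$. These commute times add, since each $b_i$ separates the earlier $b_j$ from the later ones. Therefore
\[
\thit\ge\frac{(M-1)Z}{2\epsilon}\ge\frac{M^2N^\rho B^\rho}{CT^k}.
\]

Suppose that $n\ge6T$. The choice $N=1$, $M=\lfloor n/(3T)\rfloor$ gives $n^2B^\rho$ up to a power of $\log n$. The choice $M=2$, with $N$ the largest power of two not exceeding $n/(6T)$, gives $n^\rho B^\rho$ in the same sense. The larger of the two is $\Psi(\theta)$. Only finitely many pairs $A\le n$ have $n<6T$, and they are absorbed in the constant. This completes the proof of Theorem~\ref{th:main}.

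\subsection{Undirected graphs}

Now let the environment be a connected undirected graph, with one action for each adjacent vertex and $r=0$. Self-loops are allowed and count once in the degree. Both examples in \cite{source} are of this kind. Put
\[
\gamma=\frac{\alpha-\beta}{\alpha+\beta}=\frac{1-\theta}{1+\theta}\in(-1,1),
\]
and consider the equation
\begin{equation}\label{eq:y}
y_s=\sum_{t\sim s}y_t^{\gamma}.
\end{equation}
In the variables $\log y_s$, the right-hand side is a $|\gamma|$-contraction for the maximum norm, so there is a unique positive solution. The flow $c_{st}=(y_sy_t)^\gamma$ is symmetric, hence stationary, and has weights $w(s)=y_s^{1+\gamma}$. Since $(1+\gamma)(\theta-1)=-2\gamma$, it satisfies (\ref{eq:opt}) with $v=\gamma\log y$. It is therefore the optimal flow.

Flows of product form are familiar from entropy maximization with a prescribed stationary distribution \cite{gjb}. Eq.~(\ref{eq:y}) is the Bellman equation for \emph{discounted} action entropy \cite{mop}, and $\pi(t|s)=y_t^\gamma/y_s$ is its optimal policy. Thus state entropy acts as a discount factor, which is negative when $\beta>\alpha$.

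\begin{theorem}\label{th:graph}
Let $0<\theta<\infty$, and let $3\le A\le n$ be integers. Over connected undirected graphs with at most $n$ vertices and degrees at most $A$, the largest value of $\thit$ is
\[
n^2A^{\chi(\theta)},\qquad\chi(\theta)=\max\Big\{\frac1\theta,\ \frac{(\theta-1)^2}{2\theta}\Big\},
\]
up to factors depending only on $\theta$. The exponent has its unique minimum, $\sqrt2-1$, at $\theta=1+\sqrt2$.
\end{theorem}

Without a degree restriction, the best mixture therefore has worst-case hitting time $n^{1+\sqrt2}$, against $n^3$ for equal weights.

We start with the upper bound. If $\theta\le1$, then $\gamma\ge0$, and (\ref{eq:y}) at a minimum of $y$ gives $y\ge1$. All flows are at least one, so $\diam\le n$.

If $\theta>1$, then $\gamma<0$. For $t\sim s$ we have $y_t\ge y_s^\gamma$, and so $y_s\le d_sy_s^{\gamma^2}$, where $d_s$ is the degree. Consequently
\[
\frac1{c_{st}}\le(d_sd_t)^{\nu/2}\le\frac{d_s^\nu+d_t^\nu}2,
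\qquad\nu=\frac{2|\gamma|}{1-\gamma^2}=\frac{\theta^2-1}{2\theta}.
\]
As in \cite{iky}, we use that the degrees along a path with the fewest edges sum to at most $3n$, because no vertex is adjacent to four of its vertices. This gives $\diam\le3nA^{\max\{0,\nu-1\}}$. Since $1/\theta+\nu-1=(\theta-1)^2/(2\theta)$, Eqs.~(\ref{eq:Z}) and (\ref{eq:diam}) give $\thit\le6n^2A^{\chi(\theta)}$ in both cases.

For the lower bound, we use that the commute time of a reversible chain is $Z$ times the effective resistance for the conductances $c$ \cite{af}. For any irreducible chain on a path of $n$ vertices, this gives
\begin{equation}\label{eq:path}
\thit\ge\Big(\sum_ec_e\Big)\Big(\sum_e\frac1{c_e}\Big)\ge(n-1)^2,
\end{equation}
which suffices when $A<20$.

Otherwise put $d=\lfloor A/20\rfloor$ and $M=\lfloor n/(5d)\rfloor$, so that $M\ge4$ and $Md\ge n/10$. We use a variant of the lollipop graph \cite{bw}. Take a path of $2M+Md$ vertices, the \emph{spine}. Join each of its first $M$ vertices by one edge to its own clique of $d$ vertices with self-loops. Give each of the next $M$ vertices $d$ leaves, and leave the last $Md$ bare.

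The uniform distribution over the actions inside the cliques is stationary, so $Z\ge Md^{1+1/\theta}\ge nB/C$. The resistance between the ends of the spine is the sum of $1/c_e$ over its edges. We show that it is at least $n/C$, and also at least $nA^{\nu-1}/C$ when $\theta>1$.

If $\theta\ge1$, then $1=c_{st}^2(w(s)w(t))^{\theta-1}\ge c_{st}^{2\theta}$, so each edge contributes at least one. If $\theta<1$, then (\ref{eq:y}) gives $\max y\le A^{1/(1-\gamma)}$. Iterating (\ref{eq:y}) $j$ times from the $j$th bare vertex gives $\log y\le(\log2+\gamma^j\log A)/(1-\gamma)$ at that vertex. For $j\ge Md/2$ this is at most $C$, because $A\le n$. Hence $\lfloor Md/2\rfloor$ edges contribute at least $1/C$ each.

Finally, let $\theta>1$. A leaf adjacent to $s$ has $y=y_s^\gamma$, so a vertex with $d$ leaves has $y_s\ge d\,y_s^{\gamma^2}$. Each of the $M-1$ edges between such vertices contributes at least $d^\nu$. This proves the lower bound.

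The two expressions in $\chi$ agree when $(\theta-1)^2=2$. The first dominates and decreases before that point, and the second dominates and increases after it, which concludes the proof.

\subsection{Stochastic transitions}

The quadratic regime of Theorem~\ref{th:main} does not depend on determinism.

\begin{theorem}\label{th:stoch}
There is a constant $C_k$, bounded by a polynomial in $k$, with the following property. If $0<\theta\le1/C_k$, then in every $k$-recoverable MDP with at most $n$ states and rewards $r\ge0$ satisfying (\ref{eq:A}), the optimal policy has
\[
\tcov\le n^2A^{1/\theta+C_k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stoch}. The bound has no logarithmic factor and does not involve the smallest transition probability. By Theorem~\ref{th:graph}, the factor $n^2A^{1/\theta}$ cannot be improved. By (\ref{eq:path}), no stationary policy, however chosen, has a better worst-case order in $n$.

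\subsection{Limit cases}

Both entropies are needed for these guarantees, and so is recoverability. We take $r=0$.

$\bullet$ $(\alpha>0,\beta=0)$. Take a path of $n\ge4$ vertices with self-loops at the first three. The optimal chain has $p(i)\propto\psi_i^2$, where $\psi$ is the Perron vector of the adjacency matrix \cite{burda}. The first three vertices show that its eigenvalue is at least $1+\sqrt2$. Induction from the far end gives $\psi_{i-1}\ge\sqrt2\,\psi_i$ for $i\ge4$. The mean return time to the last vertex is then at least $2^{n-3}$, so $\thit\ge2^{n-3}-1$.

$\bullet$ $(\alpha=0,\beta>0)$. Take a path of four vertices without self-loops. The uniform state distribution is attainable, but only by a policy that never uses the middle edge. Hence $\thit=\infty$.

$\bullet$ $(k\to\infty)$. For every fixed $\theta$ we have $\rho\to\infty$. By Theorem~\ref{th:main}(ii), no fixed mixture has polynomial cover time on all deterministic communicating MDPs, even with three actions.

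\section{Discussion}

The two entropies fail in opposite ways. With too little state entropy, probability collects where actions are plentiful, and plain corridors are starved. With too much, the agent drives large flows through a few junctions in order to fill the regions behind them, and Eq.~(\ref{eq:cycle}) then closes the other exits from those junctions. For $k\ge3$, the ratio $2/(k-1)$ is the largest at which the second effect leaves the dependence on $n$ quadratic. The harder it is to undo a move, the less weight state entropy should receive, but that weight must stay positive.

The resulting guarantee is not shared by random actions. On a path with two actions to the left and one to the right, which is $1$-recoverable, the uniform policy needs exponential time. Walks built for the purpose can have a better dependence on $A$ than any mixture \cite{iky,df}. Our results describe what the entropy objectives already in use achieve, and how to tune them.

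The statements are worst-case bounds for the exact maximizer. They establish the exploration part of the conjecture in \cite{source}, with cover time as the measure of exploration. They do not address the cost of learning the maximizer. Two questions remain open: the correct power of the logarithm in Theorem~\ref{th:main}, and the best ratio for stochastic transitions.

\appendix

\section{Current in a belt}\label{app:belt}

We show that each belt of Section~\ref{sec:example} carries a current $j\ge\delta B$. By conservation, all links of a belt carry the same current.

Consider any link $s\to s'$ of multiplicity $\mu$. Let $F$ be its total forward flow and $G$ its backward flow, and write $w=w(s)$, $w'=w(s')$. Both flows are at most $\min\{w,w'\}$. By (\ref{eq:opt}), $FG(ww')^{\theta-1}=\mu$, and
\begin{equation}\label{eq:sigma}
\sigma:=\frac F{\mu G}=\Big(\frac w{w'}\Big)^{1-\theta}e^{2(v(s')-v(s))}=\frac{F^2(ww')^{\theta-1}}{\mu^2}.
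\end{equation}
The last expression and (\ref{eq:Z}) give $\sigma\le(ww')^\theta\le Z^{2\theta}\le n^{2+2\theta}$.

Follow the circuit that runs through the channel, the first tree, the given belt and the second tree. The middle expression in (\ref{eq:sigma}) shows that the product of the $\sigma$ along it equals one. Apart from the $T$ interior links of the belt, the circuit has $2k+3+2d$ links. By (\ref{eq:T}), the product over the interior links is at least $(3/4)^T$. One of them therefore has $\sigma\ge3/4$.

On this link $\mu=A-1\ge2$, so $F\ge3G/2$. We obtain
\begin{equation}\label{eq:good}
j\ge F/3>0,\qquad F(ww')^{(\theta-1)/2}\ge\tfrac{\sqrt3}2(A-1)\ge A/2 .
\end{equation}
If $\theta\le1$, this gives $F^\theta\ge A/2$, and so $j\ge2^{-1/\theta}B/3$.

Let $\theta>1$. Since $j>0$, every link of the belt has $G\le F$. Hence $G^{2\theta}\le FG(ww')^{\theta-1}\le A$, that is, $G\le B$. The weight of an interior state of the belt is one forward flow plus one backward flow, so it is at most $j+2B$. Either $j\ge B$, or these weights are at most $3B$, in which case (\ref{eq:good}) gives $j\ge3^{-\theta}B/2$. Thus $\delta=\min\{2^{-1/\theta}/3,\ 3^{-\theta}/2\}$ works in all cases.

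\section{Derivation of the stochastic bound}\label{app:stoch}

Here we prove Theorem~\ref{th:stoch}. For each target $t$, fix a deterministic stationary policy that attains $D(\cdot,t)$ \cite{bt}, with an arbitrary action at $t$. A \emph{trip to $t$} is a trajectory $s_0,a_0,s_1,\dots,s_\tau=t$ of this policy, started at $t$ or at a neighbor of $t$, and stopped at its first visit to $t$ at a positive time. Expectations without a superscript refer to trips.

\paragraph{Trips are short.} By the triangle inequality, $D(\cdot,t)$ differs by at most $k$ between neighbors. Away from $t$, it decreases by one per step on average. Thus $D(s_j,t)+j$, for $j\ge1$ and stopped at $\tau$, is a martingale that starts at most at $2k+1$ and has increments bounded by $k+1$. Azuma's inequality gives
\[
\Pr(\tau>j)\le\exp\Big(-\frac{(j-2k-1)^2}{2j(k+1)^2}\Big)\qquad(j\ge2k+1).
\]
Hence every trip has $\E\tau^3\le K$, for some $K\ge1$ of order $k^6$.

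\paragraph{States have few neighbors.} Run the uniform policy from $s$. The times $\tau_t$ with $t\ne s$ are distinct positive integers, so $\sum_{t\ne s}2^{-\tau_t}\le1$. If $t$ is a neighbor, we restrict to the trajectories that take the actions of the trip to $t$. By Jensen's inequality, the mean of $2^{-\tau_t}$ is then at least $\E(2A)^{-\tau}\ge(2A)^{-k}$. So $s$ has at most $(2A)^k$ neighbors.

Let $d(s,t)$ be the distance in the graph of neighbors. Put $e^\kappa=2(2A)^k$, and define an upper envelope of $\log w$ by
\[
\ell(s)=\max\Big\{\kappa,\ \max_t\big(\log w(t)-\kappa\,d(s,t)\big)\Big\}.
\]
The bound on the number of neighbors gives $\sum_se^{-\kappa d(s,t)}\le2$. Therefore
\begin{equation}\label{eq:env}
\sum_se^{\ell(s)}\le ne^\kappa+2Z\le n(e^\kappa+2)B .
\end{equation}
Moreover $\ell(s)\le\ell(t)+\kappa\,d(s,t)\le(1+d(s,t))\,\ell(t)$. In particular, $\ell(s_j)\le2\tau\ell(t)$ throughout a trip to $t$.

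\paragraph{Action probabilities.} By (\ref{eq:opt}), the expected change of $v$ under any action at $s$ is at most $\theta\log w(s)$. Summing along a trip gives
\begin{equation}\label{eq:trip}
v(t)-v(s_0)\le\theta\,\E\sum_{j<\tau}\log w(s_j)\le2K\theta\,\ell(t).
\end{equation}
Every successor of $t$ is an admissible starting point $s_0$. Using (\ref{eq:opt}) again, we get
\[
-\log\pi(a|t)\le3K\theta\,\ell(t)\qquad\text{for all }t,a.
\]

\paragraph{Escape probabilities.} For neighbors $s,t$, let $q(s,t)$ be the probability that the optimal chain, started at $s$, reaches $t$ before returning to $s$. Decomposing at the last visit to $s$ shows that $\Pr^\pi_s(\tau_t=j)\le q(s,t)$ for every $j$. Restricting once more to the actions of the trip and using Jensen's inequality,
\begin{equation}\label{eq:escape}
q(s,t)\ge\E_s^\pi2^{-\tau_t}\ge\E\prod_{j<\tau}\frac{\pi(a_j|s_j)}2\ge\exp\big(-K-6K^2\theta\,\ell(t)\big).
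\end{equation}

\paragraph{Weights.} The ratio $w(t)/w(s)$ is the mean number of visits to $t$ between two visits to $s$, so it is at least $q(s,t)$. Chaining (\ref{eq:escape}) along a trip to $t$ gives
\[
\log w(s_j)\le\log w(t)+\tau\big(K+12K^2\theta\,\tau\,\ell(t)\big).
\]
For the trip that starts at $t$ itself, the first inequality in (\ref{eq:trip}) says that $\E\sum_{j<\tau}\log w(s_j)\ge0$. Since $\E\tau\ge1$, it follows that
\begin{equation}\label{eq:weight}
\log w(t)\ge-K^2-12K^3\theta\,\ell(t)\qquad\text{for all }t.
\end{equation}

\paragraph{Cover time.} In any irreducible chain, the commute time of $s$ and $t$ equals $1/(p^*(s)q(s,t))$ \cite{af}. Put $\xi=24K^3\theta$. For neighbors we have $\ell(t)\le2\ell(s)$, so (\ref{eq:escape}) and (\ref{eq:weight}) bound the commute time by $Z\exp(2K^2+\xi\ell(s))$.

The cover time is at most the sum of the commute times along a spanning tree \cite{akllr}. Root a spanning tree of the graph of neighbors, and charge each edge to its child. If $\xi\le1$, then H\"older's inequality, (\ref{eq:Z}) and (\ref{eq:env}) give
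\[
\tcov\le Ze^{2K^2}\sum_se^{\xi\ell(s)}\le e^{2K^2}(e^\kappa+2)\,n^2B^{1+\xi}.
\]
Finally, $B^\xi=A^{24K^3}$ and $A\ge2$. The right-hand side is therefore at most $n^2A^{1/\theta+C_k}$ for some $C_k\ge24K^3$ that is polynomial in $k$. With this constant, $\theta\le1/C_k$ implies $\xi\le1$, which proves the theorem.

\end{document}
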